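# A CRITERION FOR STRONG CONVERGENCE OF MANN–ISHIKAWA PROCESSES WITH BOUNDED MEMORY OR $o(1/\log n)$ COLUMNS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method built from evaluations of a mapping and convex combinations with prescribed coefficients is a mean value process in the sense of Mann, described by a triangular stochastic matrix $a$. We give two conditions of Toeplitz type on the columns of $(I-\zeta a)^{-1}$, $|\zeta|=1$. For matrices with distinct rows, they are necessary for strong convergence to a fixed point of every nonexpansive mapping of $\ell^2$ that has one. They are sufficient, in every Hilbert space, if each column of $a$ is $o(1/\log n)$ or if the method stores a bounded number of vectors. As an application, we determine all inner parameters for which the composite Ishikawa viscosity scheme always converges, assuming that its outer steps tend to zero and are not summable.

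*Mathematics subject classification:* 47H09, 47H10, 47J26, 40C05.

*Key words and phrases:* Nonexpansive mapping, mean value process, strong convergence, Markov chain, entropy.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space, $C\subset H$ a closed convex set, and $T:C\to C$ a nonexpansive mapping whose fixed point set $F(T)$ is nonempty. We write $P_{F(T)}$ for the metric projection onto this set. A *Mann matrix* is an array $a=(a_{nk})$, $n\ge0$, $-1\le k<n$, of nonnegative numbers whose rows sum to one. For $u\in C$, it defines the mean value process of Mann [15]:

$$y_{-1}=u,\qquad x_n=\sum_{k=-1}^{n-1}a_{nk}y_k,\qquad y_n=Tx_n,\quad n\ge0. \tag{1.1}$$

Consider any method that starts from $u$ and uses only evaluations of $T$ and convex combinations with prescribed coefficients. Listing the points at which $T$ is evaluated puts it in the form (1.1). This applies in particular to the method of Ishikawa [13] and its multistep versions.

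The general process was studied by Dotson [8]. Its best known case is

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n. \tag{1.2}$$

This converges weakly when $\sum\lambda_n(1-\lambda_n)=\infty$ (Reich [18]), but it need not converge strongly (Genel and Lindenstrauss [10]; see also [3, 12]). Halpern [11] considered

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n. \tag{1.3}$$

Wittmann [23] and Xu [24] proved its strong convergence under

$$\text{(C1)}\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty,$$

together with conditions on $\alpha_{n+1}-\alpha_n$. Kim and Xu [14] combined (1.2) with (1.3). Chidume and Chidume [5] and Suzuki [21] showed that (C1) suffices once $T$ is averaged with the identity.

Following Moudafi [17] and Marino and Xu [16], Shang, Qin and Su [20] brought in a contraction $f$, a strongly positive operator $A$ and an Ishikawa step:

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)S_nx_n, \tag{1.4}$$

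$$S_n=\beta_nI+(1-\beta_n)T\big(\gamma_nI+(1-\gamma_n)T\big). \tag{1.5}$$

Their strong convergence theorem assumes (C1),

$$\text{(C2)}\qquad 0<\liminf\beta_n\le\limsup\beta_n<1,$$

and also that $\gamma_n>\beta_n$ and $\gamma_{n+1}-\gamma_n\to0$.

Each of these strong convergence theorems treats one pattern of coefficients. For general matrices there are bounds on $\|x_n-Tx_n\|$ [7], and there is recent work on linear mappings [2, 9]. The underlying question is which matrices give strong convergence for every nonexpansive mapping.

To state our criterion, define polynomials $G_{nk}$, $n,k\ge-1$, by

$$G_{nk}=0\ \ (n<k),\qquad G_{kk}=1,\qquad G_{nk}(\zeta)=\zeta\sum_{l<n}a_{nl}G_{lk}(\zeta)\ \ (n>k).$$

They are the entries of $(I-\zeta a)^{-1}$. Consider the following conditions.

**(T1)** $\lim_nG_{nk}(\zeta)=0$ whenever $k\ge-1$, $|\zeta|=1$ and $\zeta\ne1$.

**(T2)** The limits $h_k=\lim_nG_{nk}(1)$ exist, and the numbers $w_k=h_k-\sum_{l>k}h_la_{lk}$ satisfy $\sum_{k\ge-1}w_k=1$.

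Two special cases illustrate (T2). For (1.2) with $\sum\lambda_n=\infty$, all $w_k$ vanish, so (T2) fails. For (1.3) with $x_0=u$ and $\sum\alpha_n=\infty$, it holds with $w_{-1}=1$.

We say that $a$ has *memory $W$* if (1.1) is obtained by expanding a recursion of the following kind. There are vectors $v_n^1,\dots,v_n^W$ with $v_0^i=u$ and $x_n=v_n^1$, and each $v_{n+1}^i$ is a prescribed convex combination of $v_n^1,\dots,v_n^W,Tx_n$. The coefficients may depend on $n$ in any way.

We prove that (T1) and (T2) are necessary when the rows of $a$ are distinct. A repeated row merely asks for a value of $T$ that is already known. We prove that they are sufficient under either of the following hypotheses.

**(H1)** $a_{nk}\log n\to0$ as $n\to\infty$, for each fixed $k$.

**(H2)** $a$ has memory $W$ for some finite $W$.

Since $a_{nk}$ is the coefficient of $\zeta$ in $G_{nk}$, condition (T1) and dominated convergence already give

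$$\lim_na_{nk}=0\quad\text{for each }k. \tag{1.6}$$

Thus (H1) strengthens a necessary condition only by a logarithm. We do not know whether sufficiency persists when both (H1) and (H2) fail.

We assume no averagedness or compactness of $T$ and no regularity in the variation of the rows. The usual first step, proving $\|x_n-Tx_n\|\to0$, is therefore not available. It is replaced by an entropy estimate, Lemma 1.4, which shows that the relevant orbits are asymptotically stationary. Spectral theory then applies although $T$ is nonlinear.

The following two known lemmas are needed for the corollaries.

**LEMMA 1.1** (Xu [24]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-c_n)s_n+c_ne_n$ for large $n$, where $c_n\in[0,1]$, $\sum c_n=\infty$ and $e_n\to0$. Then $s_n\to0$.*

**LEMMA 1.2** (Marino and Xu [16]). *Let $A$ be bounded and self-adjoint with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, $\bar\gamma>0$. Then $\|I-\alpha A\|\le1-\alpha\bar\gamma$ for $0\le\alpha\le\|A\|^{-1}$. If $f:H\to H$ is a contraction with constant $\kappa\in(0,1)$ and $0<\gamma<\bar\gamma/\kappa$, there is a unique $q\in F(T)$ such that*

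$$\langle(A-\gamma f)q,\,p-q\rangle\ge0,\qquad p\in F(T). \tag{1.7}$$

We regard $a$ as the transition matrix of a decreasing Markov chain $X_0,X_1,\dots$, which stops at $-1$. For an earlier probabilistic reading of (1.2), see [6]. We write $\mathbb P_n,\mathbb E_n$ when $X_0=n$. Then $G_{nk}$ is the generating function of the time at which the chain visits $k$, and $G_{nk}(1)$ is the probability of that visit.

Let $N_m$ be the first time $j$ with $X_j<m$. Decomposing according to the last step gives, for $k<m\le n$,

$$\mathbb E_n\big[\zeta^{N_m};X_{N_m}=k\big]=G_{nk}(\zeta)-\zeta\sum_{k<l<m}G_{nl}(\zeta)a_{lk}. \tag{1.8}$$

Hence, if the limits $h_k$ exist, then

$$\pi^m_k:=\lim_n\mathbb P_n(X_{N_m}=k)\ \text{ exists, and }\ \pi_k^m\downarrow w_k\ \text{ as }m\to\infty. \tag{1.9}$$

Each $\pi^m$ is a probability vector, so $w_k\ge0$ and $\sum w_k\le1$.

For the rest of this section, let $T:H\to H$ be nonexpansive, with $T0=0$, and let $\|u\|\le1$. For $p\in F(T)$ put

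$$d_p(x)=\|x-p\|^2-\|Tx-p\|^2\ge0,\qquad d=d_0.$$

An *ancestry* is a sequence $(\xi_s,D_s)_{s\ge0}$, adapted to a filtration $(\mathcal F_s)$ of a finite probability space with $\mathcal F_0$ trivial, such that $\|\xi_s\|\le1$, $D_0=0$, $D_{s+1}-D_s\in\{0,1\}$, and

$$\Delta_s:=T^{D_{s+1}-D_s}\xi_{s+1}-\xi_s\quad\text{satisfies}\quad\mathbb E[\Delta_s\mid\mathcal F_s]=0 .$$

We put $Y_s=T^{D_s}\xi_s$. Telescoping $\mathbb E\|\xi_s-p\|^2$ yields

$$\mathbb E\sum_s\Big(\|\Delta_s\|^2+(D_{s+1}-D_s)\,d_p(\xi_{s+1})\Big)\le(1+\|p\|)^2,\qquad p\in F(T). \tag{1.10}$$

We use two ancestries of $x_n$.

* In the *basic ancestry*, $\xi_s=x_{X_s}$ while $X_s\ge0$, and $\xi_s=u$ afterwards. The counter $D$ increases at each step that lands at a nonnegative index.
* The *register ancestry* is defined when $a$ has memory $W$. It starts at $v_n^1$. From $v_{t+1}^i$ it chooses one term of the convex combination defining that vector, with the corresponding probability. If the term is $v_t^{i'}$, it moves there and $D$ is unchanged. If the term is $Tx_t$, it moves to $v_t^1$, the counter increases, and we say that $t$ is visited. From time $n$ on it stays at $u$.

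In both cases the visited indices, beginning with $n$, form the chain $X$. In the register ancestry each $\xi_s$ takes at most $W$ values.

The next proof combines Pinsker's inequality with the chain rule for entropy, a device used in another setting by Russo and Van Roy [19].

**LEMMA 1.3.** *Let $\tau$ be a stopping time of an ancestry, and let $V=\mathbb E\sum_{s<\tau}\|\Delta_s\|^2$. If the pair $(\xi_\tau,D_\tau)$ takes at most $J$ values on an event $E$, then*

$$\mathbb E\big[\|Y_\tau-\xi_0\|^2;E\big]\le6\sqrt{V\log(J+1)}.$$

*Proof.* Let $\Xi=(\xi_\tau,D_\tau)$ on $E$, and let $\Xi$ take an extra value $*$ off $E$. For a value $b=(v,D)$, put $e_s^b=\xi_s-T^{D-D_s}v$ if $D_s\le D$, and $e_s^b=0$ otherwise. Put $e_s^*=0$. These vectors are $\mathcal F_s$-measurable and have norm at most $2$.

On $E$ we have $e_\tau^\Xi=0$. Nonexpansiveness gives $\|e_s^\Xi+\Delta_s\|\le\|e_{s+1}^\Xi\|$ there for $s<\tau$. Squaring and summing, we obtain

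$$\mathbf 1_E\|Y_\tau-\xi_0\|^2\le-2\sum_{s<\tau}\langle\Delta_s,e_s^\Xi\rangle .$$

Let $\mu_s$ be the conditional law of $\Xi$ given $\mathcal F_s$. Since $\mathbb E[\Delta_s\mid\mathcal F_s]=0$,

$$\mathbb E\big[\langle\Delta_s,e_s^\Xi\rangle;s<\tau\big]=\mathbb E\Big[\Big\langle\Delta_s,\sum_b(\mu_{s+1}-\mu_s)(b)\,e_s^b\Big\rangle;s<\tau\Big].$$

Pinsker's inequality gives

$$\mathbb E\|\mu_{s+1}-\mu_s\|_1^2\le2\,\mathbb E\big[\operatorname{Ent}(\mu_s)-\operatorname{Ent}(\mu_{s+1})\big],$$

where $\operatorname{Ent}$ is Shannon entropy. The right sides sum to at most $2\log(J+1)$. By Cauchy–Schwarz, the expectation in the statement is at most $4\sqrt{2V\log(J+1)}$. $\square$

The following consequence is the only point at which (H1) and (H2) will enter. It says that the chain rarely visits points where a Lyapunov function of $T$ drops appreciably.

**LEMMA 1.4.** *Let $\varphi$ be a $2$-Lipschitz function from the unit ball to $[0,2]$, with $\varphi(Tx)\le\varphi(x)$. For $\varepsilon\in(0,1)$, let*

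$$B=\{l\ge0:\varphi(x_l)-\varphi(Tx_l)\ge\varepsilon\}.$$

*(i) For every Mann matrix and every $n$, $\ \sum_{l\in B}G_{nl}(1)/\log(l+3)\le c(\varepsilon)$.*

*(ii) If $a$ has memory $W$, then for every $n$, $\ \sum_{l\in B}G_{nl}(1)\le c(\varepsilon,W)$.*

*Proof.* In case (i), use the basic ancestry and put $\Lambda_l=\log(l+3)$. In case (ii), use the register ancestry and put $\Lambda_l=1$.

Fix $l\in B$. Run the ancestry of $x_l$ until the time $\tau$ of its first visit to an index $l'\in B$ with $l'<l$. If there is no such visit, put $\tau=l+1$ and $l'=-1$. Let $V_l=\mathbb E\sum_{s<\tau}\|\Delta_s\|^2$. We claim that

$$2\,\mathbb E\|Y_\tau-x_l\|\le\varepsilon/2+c\,\Lambda_lV_l, \tag{1.11}$$

where $c$ depends only on $\varepsilon$, and in case (ii) on $W$.

In case (i), the pair $(\xi_\tau,D_\tau)$ takes at most $(l+1)^2$ values. Lemma 1.3 gives $\mathbb E\|Y_\tau-x_l\|\le(72\Lambda_lV_l)^{1/4}$, and (1.11) follows from Young's inequality.

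In case (ii), put $r=\varepsilon/8$. For $j\ge1$ we have $\varphi(T^jx_l)\le\varphi(x_l)-\varepsilon$, so $\|T^jx_l-x_l\|>2r$. Call $(v,D)$ *admissible at time $s$* if $v$ is a value of $\xi_s$ and $\|T^Dv-x_l\|<r$. If $(v,D)$ and $(v,D')$ were both admissible with $D<D'$, we would have $\|T^{D'-D}x_l-x_l\|<2r$. Hence at most $W$ pairs are admissible at each time.

Put $\rho_s=\|Y_s-x_l\|$. Since $Y_{s+1}=T^{D_s}(\xi_s+\Delta_s)$, we have $|\rho_{s+1}-\rho_s|\le\|\Delta_s\|$. Let

$$\eta=\frac r{3(W+1)},\qquad\theta=\frac{\varepsilon}{16(W+1)},$$

and choose $\delta>0$ with $6\sqrt{\delta\log(W+1)}<\theta\eta^2$. Define

$$\nu=\tau\wedge\inf\{s:\rho_s\ge r\},\qquad\sigma_j=\nu\wedge\inf\{s:\rho_s\ge3j\eta\},\quad0\le j\le W.$$

On $\{\sigma_j<\nu\}$, let $s_j$ be the largest integer $s$ with $\mathbb P(\nu>s\mid\mathcal F_{\sigma_j})\ge\theta$. Consider three events:

1. $\|\Delta_s\|\ge\eta$ for some $s<\tau$;
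2. for some $j$, $\sigma_j<\nu$ and $\nu>s_j+1$;
3. for some $j$, $\mathbb E\big[\sum_{\sigma_j\le s<\nu}\|\Delta_s\|^2\mid\mathcal F_{\sigma_j}\big]>\delta$.

Their probabilities are at most $V_l/\eta^2$, $(W+1)\theta$ and $(W+1)V_l/\delta$, respectively.

Suppose that an outcome of positive probability avoids all three events and has $\rho_\tau\ge r$. For this outcome, $\sigma_j<\nu$ and $3j\eta\le\rho_{\sigma_j}<(3j+1)\eta$ for every $j$. Its value $s=\nu-1$ satisfies $\sigma_j\le s\le s_j$.

Keep this number $s$ fixed, and condition on the atom of $\mathcal F_{\sigma_j}$ containing the outcome. Apply Lemma 1.3 from time $\sigma_j$ to time $s\wedge\nu$, with $E=\{\nu>s\}$. This event has conditional probability at least $\theta$, and on it $(\xi_s,D_s)$ is admissible. By the choice of $\delta$, some pair $(v,D)$ admissible at time $s$ satisfies $\|T^{D-D_{\sigma_j}}v-\xi_{\sigma_j}\|<\eta$. Applying $T^{D_{\sigma_j}}$, we find

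$$(3j-1)\eta<\|T^Dv-x_l\|<(3j+2)\eta .$$

These $W+1$ intervals are disjoint, so there are $W+1$ admissible pairs at time $s$. This is a contradiction.

Therefore $\mathbb P(\rho_\tau\ge r)\le\varepsilon/16+c'V_l$, with $c'=\eta^{-2}+(W+1)/\delta$. Since $\rho_\tau\le2$, we get (1.11) in case (ii) as well.

Now $Y_\tau=T^jy_{l'}$ for some $j\ge0$, so $\varphi(Y_\tau)\le\varphi(y_{l'})$. Also $\varphi(y_l)+\varepsilon\le\varphi(x_l)$. Together with (1.11), this gives

$$\frac{\varepsilon}{2\Lambda_l}\le\frac{\mathbb E\varphi(y_{l'})-\varphi(y_l)}{\Lambda_l}+cV_l .$$

Sum this inequality over the successive visits to $B$ of the chain started at $n$, and use the strong Markov property. The weights $1/\Lambda_l$ are at most $1$ and nondecreasing along the chain. Summation by parts therefore bounds the total contribution of $\varphi$ by $2$. By (1.10), the expected sum of the $V_l$ is at most $1$. Thus $\sum_{l\in B}G_{nl}(1)/\Lambda_l\le2(2+c)/\varepsilon$. $\square$

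## 2. Main results

**THEOREM 2.1.** *Let $a$ be a Mann matrix.*

*(i) Suppose that (T1) and (T2) hold, together with (H1) or (H2). Let $C$ be a closed convex subset of a real Hilbert space, let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $u\in C$. Then the process (1.1) converges strongly to*

$$P_{F(T)}\Big(w_{-1}u+\sum_{k\ge0}w_kTx_k\Big).$$

*(ii) Suppose that the rows of $a$, extended by zeros, are distinct. If (1.1) converges strongly to a fixed point for every nonexpansive $T:\ell^2\to\ell^2$ with $F(T)\neq\emptyset$ and every $u$, then (T1) and (T2) hold.*

*Proof of (i).* Replacing $T$ by $TP_C$, we may assume that $C=H$. The $y_k$ are bounded, so $\bar u=\sum w_ky_k$ is defined. After a translation and a dilation, $P_{F(T)}\bar u=0$ and $\|u\|\le1$. All iterates then lie in the unit ball, and

$$\langle\bar u,p\rangle\le0,\qquad p\in F(T). \tag{2.1}$$

We must show that $x_n\to0$.

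By (1.9), we can choose $m_n\le n$ tending to infinity so slowly that, with

$$N=N_{m_n},\qquad K=X_N,\qquad L=X_{N-1},$$

we have $\mathbb P_n(K=k)\to w_k$ for each $k$. By (T2), the law of $K$ converges in total variation.

For $l\ge m_n$, write $\|x_l\|^2=\sum_ka_{lk}\langle y_k,x_l\rangle$. For $k\ge m_n$, use $2\langle y_k,x_l\rangle\le\|x_k\|^2+\|x_l\|^2$. This gives

$$\|x_l\|^2\le\sum_{k\ge m_n}a_{lk}\|x_k\|^2+2\sum_{k<m_n}a_{lk}\langle y_k,x_l\rangle .$$

Iterating along the chain, we obtain

$$\|x_n\|^2\le2\,\mathbb E_n\langle y_K,x_L\rangle. \tag{2.2}$$

*Step 1: the orbit of $x_L$ is asymptotically stationary.* Let $\varphi$ and $B$ be as in Lemma 1.4. For fixed $k$ and large $n$,

$$\mathbb P_n(L\in B,\ K=k)=\sum_{l\in B,\ l\ge m_n}G_{nl}(1)a_{lk}.$$

Under (H1), this tends to zero by Lemma 1.4(i). Under (H2), it tends to zero by Lemma 1.4(ii) and (1.6). Since the laws of $K$ are tight,

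$$\varphi(x_L)-\varphi(Tx_L)\to0\quad\text{in probability.} \tag{2.3}$$

We apply this to the functions $\|T^ix-T^jx\|$ and $\|T^jx-p\|$, where $i,j\ge0$, $p\in F(T)$ and $\|p\|\le1$.

Pass to a subsequence along which $\|x_n\|$ tends to its upper limit. By a diagonal argument, we may assume that for all $i,j\ge0$ and all $k$ with $w_k>0$,

$$\mathbb E_n[T^jx_L\mid K=k]\rightharpoonup z_j^k,\qquad\mathbb E_n[\langle T^ix_L,T^jx_L\rangle\mid K=k]\to\Gamma^k(i,j).$$

Fix such a $k$ and omit it from the notation. By (2.3) and polarization, $\Gamma(i+1,j+1)=\Gamma(i,j)$. Herglotz's theorem gives a positive measure $\sigma$ on the unit circle, of mass at most $1$, with $\Gamma(i,j)=\int\zeta^{i-j}d\sigma$. Jensen's inequality and weak lower semicontinuity show that

$$\Big\|\sum c_jz_j\Big\|^2\le\int\Big|\sum c_j\zeta^j\Big|^2d\sigma$$

for finite real combinations. Regard complex $L^2(\sigma)$ as a real Hilbert space. There is then a real linear map $U$ such that

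$$U:L^2(\sigma)\to H,\qquad\|U\|\le1,\qquad U\zeta^j=z_j\quad(j\ge0). \tag{2.4}$$

Nonexpansiveness can be written as

$$\langle x,x'\rangle\le\langle Tx,Tx'\rangle+\tfrac12\big(d(x)+d(x')\big).$$

This is the inequality behind the nonlinear ergodic theorems of [1, 4]. Take $x'=T^jx_L$. By (2.3), $d(x')\to0$ in probability, so

$$\langle x,z_j\rangle\le\langle Tx,z_{j+1}\rangle+\tfrac12d(x),\qquad x\in H,\ j\ge0. \tag{2.5}$$

Let $\chi$ be the indicator of the point $1$ on the circle, and put $p^k=U\chi$. The Cesàro means of $\zeta^j$ converge to $\chi$ in $L^2(\sigma)$, so those of $z_j$ converge to $p^k$. Averaging (2.5) gives $\langle x-Tx,p^k\rangle\le\frac12d(x)$. For $x=p^k$, this says $\|p^k-Tp^k\|^2\le0$. Moreover, $\langle z_j,p^k\rangle$ does not depend on $j$, by (2.3). Thus

$$p^k\in F(T),\qquad\|p^k\|\le1,\qquad\langle z_0^k,p^k\rangle=\|p^k\|^2. \tag{2.6}$$

*Step 2: use of the Toeplitz conditions.* Let $(z_j)$ be any sequence satisfying (2.4) and (2.5), for some measure $\sigma$ of mass at most $1$. As above, $p=U\chi$ belongs to $F(T)$. We claim that, for every $k$,

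$$\limsup_n\mathbb E_n\big[\mathbf 1_{\{K=k\}}\langle x_L,z_0\rangle-w_k\langle x_L,p\rangle\big]\le0. \tag{2.7}$$

Fix $m>k$ and $\varepsilon\in(0,1)$, and take $n$ so large that $m_n\ge m$. Put

$$\omega=\pi_k^m,\qquad Z=\mathbf 1_{\{K=k\}}\langle x_L,z_0\rangle-\omega\langle x_L,p\rangle .$$

For $l\ge m$, let

$$b_l=\sum_{i<m}a_{li},\qquad g_l(\zeta)=\mathbb E_l\big[\zeta^{N_m-1};X_{N_m}=k\big].$$

By (1.8), (T1) and (T2), $g_l\to\omega\chi$ pointwise on the circle. Also $|g_l|\le1$. Dominated convergence and (1.6) give

$$\eta_n:=\sup_{l\ge m_n}\big(b_l+\|g_l-\omega\chi\|_{L^2(\sigma)}\big)\to0 .$$

We work with the basic ancestry and define

$$c_l=b_l+\mathbb E_l\big[\|\Delta_0\|^2+D_1\,(d+d_p)(\xi_1)\big].$$

The expected sum of $b_{X_j}$ over $j<N$ is $\mathbb P_n(K<m)$. Hence (1.10) gives $\mathbb E_n\sum_{j<N}c_{X_j}\le6$.

Cut $\{0,\dots,N-1\}$ into consecutive blocks. A block ends as soon as the sum of $c_{X_j}$ over it reaches $\varepsilon$, or at $N-1$. The expected number of blocks is at most $1+6/\varepsilon$.

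Consider a block starting from a state $l\ge m_n$, and reset time to zero at its start. Its length $\tau$ is a stopping time, and it is the last block exactly when $\tau=N$. Put

$$Q_j=\sum_{i<j}\zeta^iU^*\Delta_i,\qquad R_j=2\|Q_j\|+\tfrac12\sum_{i=1}^j(D_i-D_{i-1})(d+d_p)(\xi_i).$$

Then $Q$ is a martingale in $L^2(\sigma)$.

For $0\le i<N-1$ we have $T\xi_{i+1}=\xi_i+\Delta_i$. Apply (2.5) with $x=\xi_{i+1}$ and $j=N-2-i$, and sum over $i$. Multiplication by $\zeta$ is an isometry, so

$$\langle x_L,z_0\rangle\le\langle x_l,z_{N-1}\rangle+\langle Q_{N-1},\zeta^{N-1}\rangle+\tfrac12\sum_{i=1}^{N-1}d(\xi_i).$$

Similarly, $2\langle Tx-x,p\rangle\le d_p(x)$ and $\zeta\chi=\chi$ give

$$-\langle x_L,p\rangle\le-\langle x_l,p\rangle-\langle Q_{N-1},\chi\rangle+\tfrac12\sum_{i=1}^{N-1}d_p(\xi_i).$$

We use these two bounds on $\{K<m\}$ and a trivial bound on $\{K\ge m\}$. This yields

$$Z\le\big\langle x_l,\,U(\mathbf 1_{\{K=k\}}\zeta^{N-1}-\omega\chi)\big\rangle+R_{N-1}\mathbf 1_{\{K<m\}}+2\cdot\mathbf 1_{\{K\ge m\}}. \tag{2.8}$$

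We estimate the first two terms on the event $\{\tau=N\}$. The Markov property at $\tau$ gives

$$g_l=\mathbb E_l[\zeta^{N-1};\tau=N,\ K=k]+\mathbb E_l[\zeta^\tau g_{X_\tau};X_\tau\ge m].$$

On $\{\tau<N\}$ we have $X_\tau\ge m_n$. Consequently,

$$\big\|\mathbb E_l[\mathbf 1_{\{K=k\}}\zeta^{N-1}-\omega\chi;\ \tau=N]\big\|\le2\eta_n+\mathbb P_l(\tau=N,\ K\ge m). \tag{2.9}$$

Next, let $\tau'$ be the first $j$ such that $j=N$ or $c_{X_0}+\dots+c_{X_j}\ge\varepsilon$. This is a stopping time, $\tau-1\le\tau'$, and $\sum_{j<\tau'}c_{X_j}<\varepsilon$. Doob's inequality gives

$$\mathbb E_l\max_{j\le\tau'}R_j\le4\sqrt\varepsilon+\varepsilon/2\le5\sqrt\varepsilon .$$

Since $\sum_{j<\tau}b_{X_j}\le\varepsilon+\eta_n$, it follows that

$$\mathbb E_l[R_{N-1};\tau=N,\ K<m]=\mathbb E_l\sum_{j<\tau}R_jb_{X_j}\le5\sqrt\varepsilon\,(\varepsilon+\eta_n). \tag{2.10}$$

Combining (2.8)–(2.10) and summing over the blocks, we obtain

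$$\mathbb E_nZ\le(1+6/\varepsilon)\big(2\eta_n+5\sqrt\varepsilon(\varepsilon+\eta_n)\big)+3\,\mathbb P_n(K\ge m).$$

Let $n\to\infty$, then $\varepsilon\to0$, and then $m\to\infty$. Since $\omega\to w_k$ and the laws of $K$ are tight, (2.7) follows.

*Step 3: identification of the weak limits.* Along our subsequence, $\mathbb E_nx_L\rightharpoonup v:=\sum w_kz_0^k$. From now on, $k$ ranges over the indices with $w_k>0$.

If $p\in F(T)$ and $\|p\|\le1$, the constant sequence $z_j=p$ satisfies (2.4) and (2.5), with $\sigma$ the unit mass at $1$. So (2.7) gives $\langle z_0^k,p\rangle\le\langle v,p\rangle$ for every $k$. The weighted average of the left sides equals the right side. Hence

$$\langle z_0^k,p\rangle=\langle v,p\rangle . \tag{2.11}$$

Now apply (2.7) to the sequence $(z_j^k)$ itself. With (2.11) and (2.6), it gives

$$\|z_0^k\|^2\le\langle v,p^k\rangle=\langle z_0^k,p^k\rangle=\|p^k\|^2 .$$

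Thus $\|z_0^k-p^k\|^2\le0$, that is, $z_0^k=p^k$. By (2.11), $p^k-p^{k'}$ is orthogonal to both $p^k$ and $p^{k'}$, so it is zero. All the $z_0^k$ therefore equal $v$, and $v\in F(T)$. Finally, (2.2) and (2.1) give

$$\limsup_n\|x_n\|^2\le2\sum_kw_k\langle y_k,v\rangle=2\langle\bar u,v\rangle\le0 .$$

This proves (i).

*Proof of (ii).* The hypothesis also applies to mappings of finite-dimensional subspaces, after composition with an orthogonal projection.

*Step 1: the limits of the columns.* Let $|\zeta|=1$. For $Tx=\zeta x$ on $\mathbb C$ and $u=1$, we have $y_n=G_{n,-1}(\zeta)$. This proves (T1) for $k=-1$. Also $G_{n,-1}(1)=1$.

For $i\ge0$, put

$$s_i=\inf_{j>i}\Big(\sum_{l<i}(a_{jl}-a_{il})^2\Big)^{1/2}.$$

Each term under the infimum is positive, since the rows are distinct and sum to one. If $s_i=0$, then for every $T$ a subsequence of $(x_j)$ tends to $x_i$, so $x_i$ is a fixed point. This fails for a rotation through a sufficiently small nonzero angle. Hence $0<s_i\le\sqrt2$.

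Fix $k\ge0$. Put $\delta_{-1}=1$ and $\delta_i=\delta_{i-1}s_i/8$. Let $e_{-1},\dots,e_{k-1}$ be an orthonormal basis of $\mathbb R^{k+1}$. In $\mathbb R^{k+1}\oplus\mathbb C$, define

$$y_l=(\delta_le_l,\,0)\quad(l<k),\qquad y_l=\big(0,\,\delta_kG_{lk}(\zeta)\big)\quad(l\ge k),\qquad x_n=\sum_la_{nl}y_l .$$

If $0\le i\le k$ and $j>i$, then

$$\|x_j-x_i\|\ge\delta_{i-1}s_i=8\delta_i\ge\|y_j-y_i\| .$$

For $n>k$, the second coordinate of $x_n$ is $\delta_kG_{nk}(\zeta)/\zeta$. So $\|y_j-y_i\|\le\|x_j-x_i\|$ also holds when $i,j>k$.

By Kirszbraun's theorem, $x_n\mapsto y_n$ extends to a nonexpansive mapping of the whole space. Compose it with the projection onto the unit ball. The resulting mapping has a fixed point by Brouwer's theorem, and $(x_n)$ is its process (1.1).

By hypothesis, $y_n$ converges and $x_n-y_n\to0$. Thus $G_{nk}(\zeta)$ converges, and its limit is zero if $\zeta\ne1$. This proves (T1) and the existence of the $h_k$.

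*Step 2: a zero–one law.* Suppose that $w:=\sum w_k<1$. For $k<m<m'$, the Markov property gives

$$\pi_k^m=\pi_k^{m'}+\sum_{m\le l<m'}\pi_l^{m'}\,\mathbb P_l(X_{N_m}=k).$$

As $m'\to\infty$, mass $1-w$ of $\pi^{m'}$ escapes to infinity, where $\mathbb P_l(X_{N_m}=k)$ tends to $\pi_k^m$. Hence $\pi_k^m\ge w_k+(1-w)\pi_k^m$. Letting $m\to\infty$, we find that every $w_k$ is zero.

This implies a stability property. Let $T$ and $T'$ be nonexpansive and fix $0$. Let their processes start at the same unit vector and have limits $p$ and $p'$. Suppose that $\|T'x-Tx\|\le\lambda$ on the unit ball. Induction gives

$$\|x_n'-x_n\|\le n\lambda,\qquad\|y_n'-y_n\|\le(n+1)\lambda. \tag{2.12}$$

For $q\in F(T')$ and $n\ge m$, we have $\|x_n'-q\|\le\mathbb E_n\|y'_{X_{N_m}}-q\|$. Letting $n\to\infty$, we obtain

$$\|p'-q\|\le\|p-q\|+\sum_{k<m}\pi_k^m\|y_k-p\|+m\lambda .$$

The sum tends to zero as $m\to\infty$, since $y_k\to p$ and $\pi_k^m\to0$. Therefore, given $T$ and $\eta>0$, all sufficiently small $\lambda$ give

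$$\|p'-q\|\le\|p-q\|+\eta,\qquad q\in F(T'). \tag{2.13}$$

*Step 3: a divergent process.* We move the limit through infinitely many coordinate planes by small rotations, as in the examples of [10, 12]. For $i\ge1$ and $0\le\theta\le\pi/2$, consider the closed convex cone in $\ell^2$

$$C(i,\theta)=\{x\ge0:\ x(1)=\dots=x(i-1)=0,\ \ x(i)\sin\theta\le x(i+1)\cos\theta\}.$$

These cones decrease as $\theta$ increases, and $C(i,\pi/2)=C(i+1,0)$. For each $i$, divide $[0,\pi/2]$ into $2^{i+4}$ equal parts. List the resulting cones as $C_0\supset C_1\supset\cdots$, with $C_0=C(1,0)$. The successive angular steps $\theta_j$ satisfy $\sum\theta_j^2<1/4$. For each $p\in C_{j-1}$, a rotation in one coordinate plane gives a point $\hat p\in C_j$ with

$$\|\hat p\|=\|p\|,\qquad\|\hat p-p\|\le\theta_j\|p\| .$$

Let $u$ be the first coordinate vector. Put $T_0=I$ and

$$T_j=T_{j-1}-\lambda_j(I-P_{C_j}),\qquad0<\lambda_j\le2^{-j}.$$

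For $j\ge1$, the mapping $T_j$ is a convex combination of the identity and $P_{C_1},\dots,P_{C_j}$. It is therefore nonexpansive, with $F(T_j)=C_j$. Let $p_j\in C_j$ be the limit of its process, so that $p_0=u$.

Choose $\lambda_j$ so small that (2.13) holds for $T_{j-1}$ and $T_j$ with $\eta=2^{-j-2}$. Take $p=p_{j-1}$ and $q=2\hat p$. Since $\|p-2\hat p\|^2=\|p\|^2+2\|p-\hat p\|^2$, we get

$$\|p_j\|\ge2\|p\|-\|p-2\hat p\|-2^{-j-2}\ge\|p_{j-1}\|-\theta_j^2-2^{-j-2}.$$

Thus $\|p_j\|\ge1/2$ for all $j$. On the other hand, $p_j\rightharpoonup0$, because the $p_j$ are bounded and $p_j\in C_j$.

After choosing $\lambda_j$, take $n_j>n_{j-1}$ such that the $n_j$-th iterate for $T_j$ is within $2^{-j}$ of $p_j$. Require of all later choices that $n_j\lambda_i\le2^{-i}$ for $i>j$.

The limit $T=\lim T_j$ is nonexpansive and fixes $0$. By (2.12), its process satisfies $\|x_{n_j}-p_j\|\le2^{1-j}$. Hence it does not converge strongly, contrary to the hypothesis. So $w=1$, and (T2) holds. $\square$

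We return to the viscosity scheme (1.4). Its iterates need not remain in a proper subset $C$, so we take $T$ and $f$ to be defined on all of $H$. We say that (1.4) *always converges* if it converges strongly to the solution $q$ of (1.7) for every real Hilbert space $H$, every nonexpansive $T$ with a fixed point, all $A,f,\gamma$ as in Lemma 1.2, and every $x_0$.

**COROLLARY 2.2.** *Let $\alpha_n\in[0,1]$ satisfy (C1). Suppose that $S_nx$ is computed from $x$ by prescribed convex combinations and finitely many evaluations of $T$. Assume that the number of stored vectors is bounded independently of $n$; the number of evaluations need not be. Let $\psi_n(\zeta)$ be the polynomial to which $S_n$ reduces when $T$ is multiplication by $\zeta$. Then (1.4) always converges if and only if the sequence*

$$t_0=1,\qquad t_{n+1}=\alpha_n+(1-\alpha_n)\psi_n(\zeta)t_n \tag{2.14}$$

*tends to zero for every $\zeta\ne1$ with $|\zeta|=1$.*

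*Proof.* For necessity, take $H=\mathbb C$, $Tx=\zeta x$, $A=I$, $f\equiv1$, $\gamma=1$ and $x_0=1$.

For sufficiency, put $u=q-(A-\gamma f)q$. By (1.7), $q=P_{F(T)}u$. Consider

$$x_0'=u,\qquad x_{n+1}'=\alpha_nu+(1-\alpha_n)S_nx_n'.$$

We may assume that step $n$ begins by evaluating $Tx_n'$. The list of all evaluation points is then a process (1.1) satisfying (H2).

Suppose that the index $l$ belongs to step $n$, and that $k\ge0$ belongs to step $n_0<n$. To reach $k$ from $l$, the expansion must avoid the term $u$ in each of $x'_n,\dots,x'_{n_0+1}$. Hence, for $|\zeta|=1$,

$$|G_{lk}(\zeta)|\le\prod_{n_0\le j<n}(1-\alpha_j)\to0 .$$

Running the process on the rotation by $\zeta$ shows that $|G_{l,-1}(\zeta)|\le|t_n|$. So (T1) and (T2) hold, with $w_{-1}=1$. Theorem 2.1 gives $x_n'\to q$.

We finish by comparing the two sequences, following Suzuki [22]. Each $S_n$ is nonexpansive and fixes $q$, so

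$$r_n:=\gamma f(x_n')+(I-A)S_nx_n'-u\to0 .$$

Moreover,

$$x_{n+1}-x_{n+1}'=(I-\alpha_nA)(S_nx_n-S_nx_n')+\alpha_n\gamma\big(f(x_n)-f(x_n')\big)+\alpha_nr_n .$$

For large $n$, Lemma 1.2 yields

$$\|x_{n+1}-x_{n+1}'\|\le\big(1-\alpha_n(\bar\gamma-\gamma\kappa)\big)\|x_n-x_n'\|+\alpha_n\|r_n\| .$$

By Lemma 1.1, $x_n\to q$. $\square$

For the Ishikawa step (1.5) under (C1) and (C2), the single mapping $T=-I$ on the real line decides convergence.

**COROLLARY 2.3.** *Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$, and assume (C1) and (C2). The scheme (1.4)–(1.5) always converges if and only if the real sequence*

$$t_0=1,\qquad t_{n+1}=\alpha_n+(1-\alpha_n)\big(1-2(1-\beta_n)\gamma_n\big)t_n$$

*tends to zero. This holds in particular when $\alpha_n=o(\gamma_n)$.*

*Proof.* Here

$$\psi_n(\zeta)=\beta_n+(1-\beta_n)\,\zeta\big(\gamma_n+(1-\gamma_n)\zeta\big).$$

Let $|\zeta|=1$ and $\zeta\neq\pm1$. The segment joining $\zeta$ to $\zeta^2$ lies in the closed unit disc and does not contain $1$. By (C2) and compactness, $\limsup|\psi_n(\zeta)|<1$, so the sequence (2.14) tends to zero. The remaining case $\zeta=-1$ is the stated recursion.

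Finally, (C2) gives $|\psi_n(-1)|\le1-c\gamma_n$ for some $c\in(0,1)$ and all large $n$. If $\alpha_n=o(\gamma_n)$, then $\sum\gamma_n=\infty$, and Lemma 1.1 gives $t_n\to0$. $\square$

Under the hypotheses of [20], $\liminf\gamma_n>0$. Corollary 2.3 therefore applies there, and the condition on $\gamma_{n+1}-\gamma_n$ is not needed.

## REFERENCES

[1] J.-B. BAILLON, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A 280 (1975) 1511–1514.

[2] S. BARTZ, H. H. BAUSCHKE, Y. GAO, *Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case*, arXiv:2512.22817.

[3] H. H. BAUSCHKE, T. T. TUNG, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.

[4] H. BRÉZIS, F. E. BROWDER, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc. 82 (1976) 959–961.

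[5] C. E. CHIDUME, C. O. CHIDUME, *Iterative approximation of fixed points of nonexpansive mappings*, J. Math. Anal. Appl. 318 (2006) 288–295.

[6] R. COMINETTI, J. A. SOTO, J. VAISMAN, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. 199 (2014) 757–772.

[7] J. P. CONTRERAS, R. COMINETTI, *Optimal error bounds for non-expansive fixed-point iterations in normed spaces*, Math. Program. 199 (2023) 343–374.

[8] W. G. DOTSON, *On the Mann iterative process*, Trans. Amer. Math. Soc. 149 (1970) 65–73.

[9] J. EPPERLEIN, F. WIRTH, *Moving-average iteration of linear maps*, arXiv:2609.21442.

[10] A. GENEL, J. LINDENSTRAUSS, *An example concerning fixed points*, Israel J. Math. 22 (1975) 81–86.

[11] B. HALPERN, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[12] H. S. HUNDAL, *An alternating projection that does not converge in norm*, Nonlinear Anal. 57 (2004) 35–61.

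[13] S. ISHIKAWA, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc. 44 (1974) 147–150.

[14] T. H. KIM, H. K. XU, *Strong convergence of modified Mann iterations*, Nonlinear Anal. 61 (2005) 51–60.

[15] W. R. MANN, *Mean value methods in iteration*, Proc. Amer. Math. Soc. 4 (1953) 506–510.

[16] G. MARINO, H. K. XU, *A general iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 318 (2006) 43–52.

[17] A. MOUDAFI, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. 241 (2000) 46–55.

[18] S. REICH, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. 67 (1979) 274–276.

[19] D. RUSSO, B. VAN ROY, *An information-theoretic analysis of Thompson sampling*, J. Mach. Learn. Res. 17 (2016), no. 68, 1–30.

[20] M. SHANG, X. QIN, Y. SU, *Strong convergence of Ishikawa iterative method for nonexpansive mappings in Hilbert spaces*, J. Math. Inequal. 1 (2007) 195–204.

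[21] T. SUZUKI, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc. 135 (2007) 99–106.

[22] T. SUZUKI, *Moudafi's viscosity approximations with Meir–Keeler contractions*, J. Math. Anal. Appl. 325 (2007) 342–352.

[23] R. WITTMANN, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. 58 (1992) 486–491.

[24] H. K. XU, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. 66 (2002) 240–256.
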